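# One Privacy Budget per Device: Unbounded Cross-Site Measurement When Only the Links Are Secret

Claude

*Autonomous unpublished manuscript*

## Abstract

The measurement APIs of the Privacy Sandbox satisfy differential privacy (DP) per impression or per time window, so the guarantee for a device weakens for as long as the device is used. We show that this is avoidable when the ad-tech knows the events on each site and only the links between a device's first-party identities are secret. Suppose each device ever holds at most $k$ identities. Then a trusted aggregator can answer an unending, adaptively chosen stream of bounded measurements under a single $(\varepsilon,\delta)$-DP guarantee per device. For $\varepsilon\le1$, a count with true value $m$ has error $\tilde O(k^{1/4}\sqrt{m/\varepsilon}+\sqrt k/\varepsilon)$. The population size, the number of measurements and $1/\delta$ enter only through logarithms. For long streams and $m\ge\sqrt k/\varepsilon$, this is optimal up to logarithmic factors. The running time is exponential in $k$, and we give a polynomial-time variant for measurements that involve two sites.

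The core is a general theorem on private query release. It replaces the database size in the error of private multiplicative weights by each query's own sum of squares, for all adaptively chosen queries at once.

## 1 Introduction

Ad measurement joins events from different websites, such as an ad shown by a publisher and a later purchase from an advertiser. The Attribution Reporting API (ARA) and the Private Aggregation API (PAA) perform this join inside the browser. Their summary reports give the analyst, called the *ad-tech*, only noisy aggregates.

Ghazi et al. [15] proved that these reports satisfy DP, even when the ad-tech chooses queries and influences events interactively. Their unit of privacy is one impression for ARA, and one device during one ten-minute window for PAA. They note that a guarantee for a whole device would be desirable. For PAA they obtain one whose privacy parameter grows linearly in the number of windows.

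The obstacle is familiar. If budgets are refreshed, privacy loss accumulates. If they are not, devices run out and the reports become biased. Spreading one budget over $T$ reports costs noise of order $T$ with the Laplace mechanism and $\sqrt T$ with the Gaussian mechanism.

Our starting point is the threat model of [15], in which the ad-tech already knows what happens on each single site. If sites recognize returning visitors, the one thing the ad-tech lacks is which first-party identities share a device. That secret does not grow when more ads are shown. A stream of new events can therefore be treated as a stream of new *queries* about the same secret.

Private multiplicative weights (PMW) [17] answers very many queries under one budget, but its error on a database of size $n$ is of order $\sqrt n$. This is useless for a campaign with a thousand conversions among a billion devices. Measurement needs error that scales with the square root of the *answer*, and it needs this for queries that arrive adaptively.

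**Our Contributions.** Throughout, $\varepsilon\le1$ and $\delta>0$. In this summary the failure probability is a constant.

- **Query release (Theorem 4.1).** For a database $(x_1,\dots,x_n)$ over a finite universe $\mathcal X$, we answer an unending adaptive sequence of queries $q_t:\mathcal X\to[-1,1]$ with error
$$O\Big(\sqrt{\kappa_t\textstyle\sum_j q_t(x_j)^2}+\kappa_t\Big),\qquad \kappa_t=\frac{\log(nt)}{\varepsilon}\Big(\sqrt{\log(n|\mathcal X|)\log\tfrac1\delta}+\log\tfrac1\delta\Big).$$
To our knowledge, the best earlier general guarantee with relative error under $(\varepsilon,\delta)$-DP is that of PREM [14]. It needs all queries in advance and has larger logarithmic factors.

- **Lifetime privacy (Theorem 4.4).** Suppose measurements depend only on known first-party logs and on the links, and each device holds at most $k$ identities. Then one budget protects all links of a device forever, against interactive adversaries. A count of value $m$ has error $\tilde O(k^{1/4}\sqrt{m/\varepsilon}+\sqrt k/\varepsilon)$. The running time is exponential in $k$.

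- **Polynomial time for two sites (Theorem 4.5).** Suppose each measurement involves one publisher and one advertiser, and a device has at most one identity per site. Then the same guarantee holds in expected polynomial time, with $k$ replaced by a bound on the number of publisher–advertiser pairs per device.

- **A lower bound (Theorem 5.1).** For $m\ge\sqrt k/\varepsilon$, small $\delta$ and $k$ above an absolute constant, error $\Omega(k^{1/4}\sqrt{m/\varepsilon})$ is necessary on long streams. This holds even for non-adaptive two-site counts.

The main difficulty is to keep *every* record within budget. An update of PMW can be charged to only the records it touches, and the usual entropy argument then bounds the average charge. Some records may still pay repeatedly for progress made on others, and an adversary can query exactly those records once they are exhausted.

We give each possible record a *debt*: its charge so far, minus the growth of its log-weight. Each update is restricted to records whose debt is below a random cutoff. For a suitable law of the cutoff, an exponential moment of the debts stays bounded (Lemmas 4.8–4.10). With high probability, no record in the database is ever exhausted.

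### 1.1 Related Work

**Private Query Release.** Our mechanism builds on PMW [17] and on its combination with the exponential mechanism [16, 21]. For a fixed family $Q$ of counting queries and a fixed $\zeta$, PREM [14] achieves multiplicative error $1\pm\zeta$ with additive error
$$\tilde O\Big(\tfrac1{\zeta\varepsilon}\big(\log n\log\tfrac1\delta\big)^{3/2}\sqrt{\log|\mathcal X|}\,\log|Q|\Big).$$
The idea of combining multiplicative weights with individual charging to obtain relative error is due to that work. PREM scans the whole family repeatedly to assemble each update, which is not possible online.

Other work has related aims. Feldman and Steinke [12] scale error to an estimator's variability in adaptive data analysis. Benstaali et al. [1] choose the step size of PMW from the variance of the hypothesis. The online mechanisms of [22, 23] adapt to the structure of the workload, and Cummings et al. [6] extend PMW to growing databases.

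**Individual Accounting.** Feldman and Zrnic [13] give per-record privacy filters. Charging a record only when a test fires goes back to Kaplan, Mansour and Stemmer [18] and to Cohen and Lyu [5]. Liu et al. [19] combine the two ideas with ad measurement in mind. These methods retire a record when its budget is spent. Our privacy lemma belongs to this line of work. What is new is the rule that prevents retirement.

**Private Ad Measurement.** Delaney et al. [7] study how the privacy unit interacts with attribution rules and contribution bounds. Cookie Monster [24] uses individual accounting to slow the consumption of budgets kept per device and epoch. We take the threat model and the notion of an interactive adversary from [15].

**Organization.** Section 2 describes the measurement model and the mechanism. Section 3 defines privacy. Section 4 states and proves the upper bounds, and Section 5 proves the lower bound.

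## 2 Cross-Site Measurement with One Budget

### 2.1 Identities and Measurements

An *identity* is a login or a first-party cookie at a single site. Suppose a reader has identity $u$ at a news site and identity $v$ at a bookshop. The ad-tech logs the ads shown to $u$ and the purchases made by $v$, but it does not know that $u$ and $v$ share a browser. Years later both logs are long, and the missing information is still this one fact.

In the *link model*, identities come from $[N]$ and there are $N$ devices, all initially empty. At step $t=1,2,\dots$, some new identities appear and each is given permanently to one device. Let $U_t$ be the set of identities seen so far, and let $A_{i,t}\subseteq U_t$ be those held by device $i$. The database is the resulting unlabeled partition of $U_t$.

A *measurement* at step $t$ is a function $q$ from subsets of $U_t$ to $[-1,1]$, with $q(A)=0$ whenever $|A|\le1$. Its true value is $\sum_i q(A_{i,t})$. The ad-tech submits a finite nonempty set $Q_t$ of measurements, for example one for each key of a summary report.

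The first-party logs are part of the description of $q$. Given any candidate set $A$, the ad-tech can merge the time-stamped logs of its identities and replay the client on them. This gives the contribution $F(A)$ that such a device would make to a key, with $F(\emptyset)=0$. It works for any deterministic attribution rule or shared-storage program whose inputs are in the logs. Put
$$q(A)=\frac1\Lambda\Big(F(A)-\sum_{u\in A}F(\{u\})\Big),$$
where $\Lambda$ bounds the absolute value of the bracket. The desired aggregate is $\Lambda\sum_iq(A_{i,t})$ plus the known quantity $\sum_{u\in U_t}F(\{u\})$. The scale $\Lambda$ concerns a single measurement and is not shared between measurements.

### 2.2 The Mechanism

We describe the mechanism over an abstract finite universe $\mathcal X$. A database $D=(x_1,\dots,x_n)$ has $n$ slots. The slots are divided in advance among devices, with at most $\ell$ per device. The standard setting is $\ell=1$.

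Let $D(x)$ be the multiplicity of $x$ in $D$. For $f:\mathcal X\to\mathbb R$ and weights $w:\mathcal X\to\mathbb R_{>0}$, write
$$f(D)=\sum_jf(x_j),\qquad f(w)=\sum_xw(x)f(x).$$
Squares of functions are pointwise, so $f^2(D)=\sum_jf(x_j)^2$.

Given $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/e]$, set
$$L=\ln\frac1\delta,\quad b=\ln\frac n\beta,\quad H=\ln\frac{n|\mathcal X|}\beta,\quad \gamma=\frac b{2H},\quad B=6b,\quad K=\frac{20}{\varepsilon}\big(\sqrt{\ell HL}+L\big).$$
If $K>n$, the mechanism answers $0$ to every query. Otherwise it runs Algorithm 1.

---

**Algorithm 1.** Multiplicative weights with a random debt cutoff.

**State.** Each $x\in\mathcal X$ has a weight $w(x)$, initially $1/|\mathcal X|$, and a charge $c(x)$, initially $0$. Its *debt* is
$$z(x)=\gamma\Big(c(x)+\ln\frac n{w(x)}\Big).$$

**Step $t$**, on a database $D$ and a finite nonempty set $Q_t$ of queries $\mathcal X\to[-1,1]$.

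Form a list $\mathcal F_t$ of test functions. For each $q\in Q_t$, it contains $-q^2/12$ and the functions $\pm2^{-j}q$ for $2\le j\le2+\lceil\frac12\log_2n\rceil$. Let $\pi_t=1/(5t^2|\mathcal F_t|)$. Then repeat the following *round*.

1. For $f\in\mathcal F_t$ and $\tau\in[0,B]$, let
$$s_f(x)=D(x)\big(f(x)-3f(x)^2\big)-w(x)\big(f(x)+3f(x)^2\big),$$
$$S_f(\tau)=\sum_{x:\,z(x)\le\tau}s_f(x),\qquad \omega_f(\tau)=e^{S_f(\tau)/K-\tau}.$$
2. Let $Z=1+\pi_t\sum_f\int_0^B\omega_f(\tau)\,d\tau$. Draw and publish an outcome. It is *accept* with probability $1/Z$, and a pair $(f,\tau)$ with density $\pi_t\omega_f(\tau)/Z$.
3. On *accept*, answer $q(w)$ for every $q\in Q_t$ and end the step.
4. On $(f,\tau)$, perform an *update*. With $h(x)=f(x)\mathbf 1[z(x)\le\tau]$, set
$$w(x)\leftarrow\min\{n,\ w(x)e^{h(x)}\},\qquad c(x)\leftarrow c(x)+h(x)^2.$$

---

Every test function satisfies $|f|\le1/4$, and $\gamma\le1/2$. Since $w\le n$, we always have $z\ge\gamma c\ge0$. An element whose debt exceeds $B$ is never touched again, so the range of the cutoff also acts as a privacy filter.

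**Remark 2.1.** The state is determined by the queries and the published outcomes. The database enters a round only through the values $q(x_j)$ and the debts $z(x_j)$. The debt of a record can be computed from its own past query values and the published outcomes.

## 3 Differential Privacy

We use the standard notion of closeness underlying DP [9].

**Definition 3.1.** For distributions $P$ and $P'$, we write $P\approx_{\varepsilon,\delta}P'$ if every event $E$ satisfies $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$.

### 3.1 Interactive Mechanisms

As in [15], an *interactive adversary* $\mathcal A$ chooses both the next database and the next queries as a function of everything published so far. Randomized adversaries reduce to deterministic ones by conditioning on their coins. Let $\mathrm{IT}(\mathcal M:\mathcal A)$ be the law of the whole transcript, which may be infinite.

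For a device $i$, let $\mathcal M^{-i}$ be the mechanism run with that device disabled at every step. In the abstract setting, this means that its slots are omitted from $D$, with the parameters unchanged. In the link model, each identity of device $i$ is placed on a separate device. All first-party information then stays the same, and all links of the device disappear.

**Definition 3.2 (Lifetime DP).** A mechanism $\mathcal M$ satisfies *lifetime $(\varepsilon,\delta)$-DP* against a class of adversaries if $\mathrm{IT}(\mathcal M:\mathcal A)\approx_{\varepsilon,\delta}\mathrm{IT}(\mathcal M^{-i}:\mathcal A)$ for every $\mathcal A$ in the class and every device $i$.

In the abstract setting we allow records to change, provided their values on past queries do not.

**Definition 3.3.** Write $D_t=(x_{1,t},\dots,x_{n,t})$ for the database at step $t$. An adversary is *admissible* if the following hold on every transcript.

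1. For all $s<t$, all $q\in Q_s$ and all slots $j$, we have $q(x_{j,t})=q(x_{j,s})$.
2. Each $q\in Q_t$ is nonzero on at most one slot of each device in $D_t$.

For a fixed database and $\ell=1$, every adaptive choice of queries is admissible.

## 4 Analysis of the Mechanism

### 4.1 Error Proportional to the Size of Each Query

**Theorem 4.1.** Let $\mathcal X$ be finite, $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/e]$. Put
$$\kappa_t=K\Big(12b+\ln\frac1{\pi_t}\Big)=O\bigg(\frac{\sqrt{\ell\log(n|\mathcal X|/\beta)\log(1/\delta)}+\log(1/\delta)}{\varepsilon}\cdot\log\frac{nt|Q_t|}\beta\bigg).$$
Against admissible adversaries, the mechanism of Section 2.2 has the following properties.

(a) It satisfies lifetime $(\varepsilon,\delta)$-DP.

(b) With probability at least $1-\beta$, simultaneously for all $t\ge1$ and $q\in Q_t$, the answer $\hat q$ satisfies
$$|\hat q-q(D_t)|\le9\sqrt{\kappa_t\,q^2(D_t)}+20\kappa_t.$$

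(c) The expected number of updates in the entire interaction is at most $(n/\beta)^4$.

The proof is in Section 4.4. We first give its consequences. If $0\le q\le1$, then $q^2(D)\le q(D)$, and the AM–GM inequality gives the following.

**Corollary 4.2.** On the event in Theorem 4.1(b), every $q\in Q_t$ with values in $[0,1]$ satisfies
$$|\hat q-q(D_t)|\le\zeta\,q(D_t)+O(\kappa_t/\zeta)\qquad\text{for all }\zeta\in(0,1].$$

Take $\ell=1$, constant $\beta$ and a fixed family $Q$. The additive term is then never asymptotically larger than the bound for PREM. It is smaller by a factor of at least order $\log^{3/2}n\cdot\log(1/\delta)$ when $n\le|Q|^{O(1)}$ and $n/\delta\le|\mathcal X|^{O(1)}$.

**Remark 4.3.** In that regime, $\kappa_t=O(\kappa^*)$ for $\kappa^*=\varepsilon^{-1}\sqrt{\log|\mathcal X|\log(1/\delta)}\,\log|Q|$. Lyu and Talwar [20, Theorem 8] show that normalized error $\alpha$ requires $\Omega(\kappa^*/\alpha^2)$ records in the worst case. On $m$ records, this is absolute error $\Omega(\sqrt{\kappa^*m})$. Padding their instance with records on which all queries vanish keeps $q^2(D)\le m$. So, within the parameter range of their theorem, the leading term in (b) is optimal up to a constant factor.

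### 4.2 Lifetime Privacy for General Measurements

**Theorem 4.4.** Let $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/e]$. In the link model with at most $k$ identities per device, there is a mechanism that satisfies lifetime $(\varepsilon,\delta)$-DP against all interactive adversaries. With probability at least $1-\beta$, it answers every $q\in Q_t$, for every $t$, with error
$$O\Big(\sqrt{\kappa_t\textstyle\sum_iq(A_{i,t})^2}+\kappa_t\Big),\qquad \kappa_t=\frac{\sqrt{k\log(N/\beta)\log(1/\delta)}+\log(1/\delta)}{\varepsilon}\cdot\log\frac{Nt|Q_t|}\beta.$$

*Proof.* Let $\mathcal X$ consist of the subsets of $[N]$ of size at most $k$, so $|\mathcal X|\le(N+1)^k$. Take $n=N$, $\ell=1$ and $x_{i,t}=A_{i,t}$. Extend each $q\in Q_t$ to $\mathcal X$ by $q(A)=q(A\cap U_t)$.

Identities are assigned permanently, so $A_{i,t}\cap U_s=A_{i,s}$ for $s<t$. Every adversary is therefore admissible. All test functions vanish on sets of size at most one. Splitting a device into singletons thus has the same effect on every score as omitting its slot. Theorem 4.1 applies, with $H=O(k\log(N/\beta))$. ∎

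For a $\{0,1\}$-valued measurement with true value $m$, the error is $\tilde O(k^{1/4}\sqrt{m/\varepsilon}+\sqrt k/\varepsilon)$. No limit is placed on the number of events on a device, or on the number of measurements to which it contributes.

### 4.3 Lifetime Privacy for Two-Site Measurements

Suppose every site is either a publisher or an advertiser, and each device has at most one identity per site. A *two-site measurement* names a publisher, an advertiser and a function $\varphi$ with values in $[-1,1]$. A device contributes $\varphi(u,v)$ if it holds identity $u$ at that publisher and identity $v$ at that advertiser. Otherwise it contributes $0$. An example is the number of devices that bought from the advertiser today after seeing a given ad at the publisher this week.

**Theorem 4.5.** In this setting, suppose all measurements are two-site. Suppose also that each device holds at most $\ell$ pairs consisting of a publisher identity and an advertiser identity. Then the conclusion of Theorem 4.4 holds with $\ell$ in place of $k$. The expected number of real-number operations and evaluations of $\varphi$ through step $t$ is polynomial in $N$, $1/\beta$ and $\sum_{s\le t}|Q_s|$.

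*Proof.* We may assume $\ell\le N^2$. Take $\mathcal X=[N]^2\cup\{\bot\}$ and give each device $\ell$ slots, so $n=N\ell$. A slot holds $\bot$ until it is filled with a new pair of that device. Extend a step-$t$ function $\varphi$ by zero outside the pairs in $U_t^2$ that belong to its two sites.

A new pair contains a new identity, so all earlier queries vanish on it, as they do on $\bot$. A device has at most one pair at any two given sites. Every adversary is therefore admissible. Splitting a device removes all of its pairs, which has the same effect as omitting its slots. Theorem 4.1 applies, with $H=O(\log(N/\beta))$.

Each $S_f$ is a step function with at most $|\mathcal X|$ jumps. After sorting $\mathcal X$ by debt, one can therefore compute $Z$ and draw an outcome in polynomial time. Theorem 4.1(c) bounds the expected number of rounds. ∎

With a single advertiser one may take $\ell=k-1$. In general, $\ell\le k^2/4$ suffices.

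### 4.4 Proof of Theorem 4.1

If $K>n$, the answer $0$ is private and has error at most $n\le\kappa_t$. So assume $K\le n$. Since $K\ge40$ and $K\ge20\sqrt H$, we have
$$e^b\ge n\ge40,\qquad 1/\gamma\le2H\le n^2\le e^{2b}.\tag{1}$$

We use the following observation twice. Suppose $x,x'\in\mathcal X$ agree on all queries of steps $1,\dots,t$. Then their weights, charges, debts and update values $h$ agree through the end of step $t$. This follows by induction over rounds, because the initial state is constant on $\mathcal X$.

#### 4.4.1 Privacy

The first lemma charges a round according to the outcome that was actually drawn. It uses the inequality $e^{y-y^2}\le1+y$ for $y\ge-1/2$, familiar from second-order regret bounds [4].

**Lemma 4.6.** Let $P$ and $P'$ be laws of a sequence of outcomes $o_1,o_2,\dots$. Suppose that, given any history, the conditional law of $o_r$ under $P$ has density proportional to $e^{g_r}$ with respect to its conditional law under $P'$. The function $g_r$ may depend on the history. If
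$$|g_r|\le\frac{\varepsilon}{6L}\ \text{ everywhere},\qquad \sum_rg_r(o_r)^2\le\frac{\varepsilon^2}{9L}\ \text{ along every sequence},$$
then $P\approx_{\varepsilon,\delta}P'$.

*Proof.* Let $\lambda=1+2L/\varepsilon\le3L/\varepsilon$, so $|\lambda g_r|\le1/2$. Fix a history and let $\mathbb E'$ denote conditional expectation under $P'$. The likelihood ratio of round $r$ is $\rho_r=e^{g_r}/\mathbb E'e^{g_r}$. By the inequality above and Jensen's inequality,
$$\mathbb E'\big[\rho_r^\lambda e^{-\lambda^2g_r^2}\big]\le(1+\lambda\mathbb E'g_r)\,e^{-\lambda\mathbb E'g_r}\le1.$$

Let $\rho$ be the likelihood ratio of any fixed finite number of initial rounds. Iterating this bound and using the hypothesis on $\sum_rg_r^2$ gives
$$\mathbb E_{P'}\rho^\lambda\le e^{\lambda^2\varepsilon^2/(9L)}\le e^L.$$
Hence $P(\rho>e^\varepsilon)\le e^{-(\lambda-1)\varepsilon}e^L=\delta$. So $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$ that depends on finitely many rounds. The events satisfying this inequality form a monotone class, so it holds for all events. The reverse inequality follows by replacing $g_r$ with $-g_r$. ∎

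**Lemma 4.7.** Algorithm 1 satisfies lifetime $(\varepsilon,\delta)$-DP against admissible adversaries.

*Proof.* The charge of $x$ increases only when $\gamma c(x)\le z(x)\le B$, and then by at most $1/16$. So on every transcript,
$$c(x)\le B/\gamma+1/16\le13H\qquad\text{for all }x.\tag{2}$$

Fix an adversary and a device $i$. Given the outcomes so far, the runs of $\mathcal M$ and $\mathcal M^{-i}$ have the same state and receive the same input. The laws of the next outcome are therefore related as in Lemma 4.6, with
$$g(\text{accept})=0,\qquad g(f,\tau)=\frac1K\sum_{j\text{ a slot of }i}\big(h(x_j)-3h(x_j)^2\big),\qquad h=f\cdot\mathbf 1[z\le\tau].$$
By admissibility, at most one term of the sum is nonzero. Also $|h-3h^2|\le\frac74|h|\le\frac7{16}$. Thus $|g|\le7/(16K)\le\varepsilon/(6L)$.

Now take any finite sequence of rounds, and let $x_j$ be the content of slot $j$ in the last one. By admissibility and the observation above, each earlier update had the same value on $x_j$ as on the content of slot $j$ at that time. Hence, by (2),
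$$\sum_rg_r(o_r)^2\le\frac{49}{16K^2}\sum_{j\text{ a slot of }i}c(x_j)\le\frac{40\,\ell H}{K^2}\le\frac{\varepsilon^2}{10L}.$$
Lemma 4.6 applies to the sequence of outcomes. For the fixed adversary, the answers are functions of this sequence. ∎

#### 4.4.2 Controlling the Debts

We use the potential
$$\Psi=\sum_xe^{z(x)}\big((1-\gamma)D(x)+\gamma w(x)\big).$$
By the observation above, $\Psi$ does not change when an admissible adversary modifies the database between steps. Its change under an update is governed by the *debt-weighted score*
$$\widetilde S_f(\tau)=\sum_{x:\,z(x)\le\tau}e^{z(x)}s_f(x).$$

**Lemma 4.8.** The update $(f,\tau)$ increases $\Psi$ by at most $-\gamma(1-\gamma)\widetilde S_f(\tau)$.

*Proof.* First ignore the cap at $n$, and write $h=h(x)$. The update multiplies $e^{z(x)}$ by $e^{y_1}$ and $e^{z(x)}w(x)$ by $e^{y_2}$, where
$$y_1=-\gamma(h-h^2),\qquad y_2=(1-\gamma)h+\gamma h^2.$$
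Since $|h|\le1/4$ and $\gamma\le1-\gamma$, we have $y_1^2\le2\gamma h^2$ and $y_2^2\le2(1-\gamma)h^2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then gives
$$e^{y_1}-1\le-\gamma(h-3h^2),\qquad e^{y_2}-1\le(1-\gamma)(h+3h^2).$$
Summing over $x$ gives the claimed bound.

It remains to consider the cap. For a fixed charge, the term of $\Psi$ at $x$ is a positive multiple of $(1-\gamma)D(x)w^{-\gamma}+\gamma w^{1-\gamma}$, where $w=w(x)$. The derivative of this expression is $\gamma(1-\gamma)w^{-\gamma-1}(w-D(x))$. It is nonnegative for $w\ge n$, so lowering a weight to $n$ cannot increase $\Psi$. ∎

The algorithm samples according to the unweighted score $S_f$, which has small sensitivity. Lemma 4.8 needs the weighted score $\widetilde S_f$, which can be very negative even when $S_f$ is large. The next lemma shows that the factor $e^{-\tau}$ in the law of the cutoff closes this gap on average. It is the key step of the proof.

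**Lemma 4.9.** In every state and for every $f$,
$$\int_0^B\omega_f(\tau)\,\widetilde S_f(\tau)\,d\tau\ \ge\ K\Big(\int_0^B\omega_f(\tau)\,d\tau-e\Big).$$

*Proof.* Write $G=S_f/K$ and $\omega(\tau)=e^{G(\tau)-\tau}$. Debts are nonnegative and $e^z=1+\int_0^ze^u\,du$. Therefore
$$\frac{\widetilde S_f(\tau)}K=G(\tau)+\int_0^\tau e^u\big(G(\tau)-G(u)\big)\,du.\tag{3}$$
We integrate each term against $\omega$.

For the first term, the inequality $y\ge2-e^{1-y}$ gives $\omega(\tau)G(\tau)\ge2\omega(\tau)-e^{1-\tau}$. Its integral is at least $2\int_0^B\omega-e$.

For the second term, the inequality $y\ge1-e^{-y}$ gives
$$\omega(\tau)\big(G(\tau)-G(u)\big)\ge\omega(\tau)-e^{G(u)-\tau}.$$
Multiply by $e^u$ and integrate over $0\le u\le\tau\le B$. The result is at least
$$\int_0^B(e^\tau-1)\,\omega(\tau)\,d\tau-\int_0^Be^{G(u)}\int_u^Be^{u-\tau}\,d\tau\,du\ \ge\ -\int_0^B\omega.$$
The last inequality holds because $e^\tau\omega(\tau)=e^{G(\tau)}$ and the inner integral is at most $1$. Adding the two bounds proves the lemma. ∎

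**Lemma 4.10.** The expected total number of updates is at most $e^{4b}$. Moreover, with probability at least $1-\beta$, both of the following hold:

(i) $\Psi<e^{3b}$ at all times;

(ii) $Z-1<e^{5b}$ in every round that accepts.

*Proof.* Let $\theta=\gamma(1-\gamma)K$ and $p_t=\pi_t|\mathcal F_t|=1/(5t^2)$. Note that $e\sum_tp_t<1$. In a round of step $t$, Lemmas 4.8 and 4.9 give, conditionally on the past,
$$\mathbb E[\Delta\Psi]\le-\theta\,\frac{Z-1-ep_t}Z=-\theta\big(\Pr[\text{update}]-ep_t\Pr[\text{accept}]\big).$$
Let $\nu$ be the number of updates so far. It follows that
$$Y=\Psi+\theta\nu+\theta\Big(1-e\sum_{s\text{ completed}}p_s\Big)$$
is a supermartingale over rounds. Each of its three summands is nonnegative.

Initially $z=\gamma\ln(n|\mathcal X|)\le b/2$, so $\Psi\le ne^{b/2}$. By (1), the initial value of $Y$ is at most $ne^{b/2}+n\le e^{2b}$. The maximal inequality for nonnegative supermartingales shows that (i) fails with probability at most $e^{-b}$. Also $\theta\ge\gamma\ge e^{-2b}$, so the expected total number of updates is at most $e^{2b}/\theta\le e^{4b}$.

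In a round with $Z-1\ge e^{5b}$, the probability of accepting is at most $e^{-5b}$ times the probability of updating. Summing over rounds, (ii) fails with probability at most $e^{-5b}e^{4b}=e^{-b}$. Finally, $2e^{-b}=2\beta/n\le\beta$. ∎

#### 4.4.3 Putting it Together

*Proof of Theorem 4.1.* Lemma 4.7 gives (a), and Lemma 4.10 gives (c). In particular, every step ends almost surely. For (b), assume (i) and (ii), and consider the accepting round of step $t$. Write $D=D_t$ and $\kappa=\kappa_t$.

By (i) and (1), every record of $D$ has debt less than $5b$. Moreover, the elements with debt above $5b$ have total weight at most $e^{-5b}\Psi/\gamma\le1$. Hence, for every $f\in\mathcal F_t$ and $\tau\in[5b,B]$,
$$\sum_xs_f(x)\le S_f(\tau)+1.$$

By (ii), $\pi_t\int_{B-1}^B\omega_f\le e^{5b}$. So some $\tau\in[B-1,B]\subseteq[5b,B]$ satisfies $S_f(\tau)\le K(11b+\ln(1/\pi_t))$. Combining the two bounds gives
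$$f(D)-f(w)\le3\big(f^2(D)+f^2(w)\big)+\kappa\qquad\text{for all }f\in\mathcal F_t.\tag{4}$$

Fix $q\in Q_t$, and let $V=q^2(D)$ and $V'=q^2(w)$. Apply (4) to $f=-q^2/12$ and use $q^4\le q^2$. This gives
$$\frac{V'-V}{12}\le\frac{V+V'}{48}+\kappa,\qquad\text{that is,}\qquad V'\le\tfrac53V+16\kappa.$$
Next apply (4) to $f=\pm\eta q$, where $\eta$ is any of the step sizes in $\mathcal F_t$:
$$|q(D)-q(w)|\le3\eta(V+V')+\frac\kappa\eta\le\eta(8V+48\kappa)+\frac\kappa\eta.$$

Let $\eta^*=\min\{1/4,\sqrt{\kappa/(8V)}\}$, with $\eta^*=1/4$ if $V=0$. Since $V\le n$ and $\kappa\ge1$, we have $\eta^*\ge1/(4\sqrt n)$. So one of the available step sizes lies in $[\eta^*/2,\eta^*]$. For this choice, the right side is at most
$$\sqrt{8\kappa V}+12\kappa+\max\{8\kappa,\ 2\sqrt{8\kappa V}\}\le9\sqrt{\kappa V}+20\kappa.\qquad∎$$

## 5 A Lower Bound for Attribution Counts

An *attribution count* is a two-site measurement of the following form. A set of identities at a publisher sees an ad, and a set of identities at an advertiser converts. We count the devices that hold an identity from each set.

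**Theorem 5.1.** Let $\varepsilon\in(0,1]$, and let $d\ge400$, $m\ge\sqrt d/\varepsilon$ and $T\ge d$ be integers. Let $\delta\le\varepsilon/\sqrt d$. Consider one advertiser, $d$ publishers and $N\ge m(2d+1)$ identities, where a device has at most one identity per site.

Suppose a mechanism satisfies lifetime $(\varepsilon,\delta)$-DP. Suppose also that, on every database and every fixed list of at most $T$ attribution counts of value at most $m$, all its answers are within $\alpha$ with probability at least $23/24$. Then
$$\alpha=\Omega\Big(\min\Big\{\frac{\sqrt T}\varepsilon,\ d^{1/4}\sqrt{\frac m\varepsilon}\Big\}\Big).$$

Here $k=d+1$ and $\ell=d$. For $T\ge\varepsilon m\sqrt d$, the bound matches Theorems 4.4 and 4.5 up to logarithmic factors. For $T=d$, each report may concern a fresh identity, and the bound is $\Omega(\sqrt T/\varepsilon)$. So some persistence of identities is necessary for our upper bounds.

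The proof carries the composition of reconstruction and fingerprinting due to Bun, Ullman and Vadhan [3] into the link model. The reconstruction step follows [8, 11], and identity (5) below is the fingerprinting lemma of [2, 10].

*Proof.* Let $\sigma=\lfloor\sqrt d/(20\varepsilon)\rfloor$, so $1\le\sigma\le m$. Let $R$ be the largest power of two that is at most $\min\{m/\sigma,\ T/d\}$. We show that $\alpha>\sigma\sqrt R/24$, which implies the theorem. Suppose otherwise.

*The instance.* Take $R\sigma\le m$ devices, divided into $R$ blocks of size $\sigma$. Let $a(i)$ be the block of device $i$. For every block $a$ and publisher $j$, draw $p_{aj}$ uniformly from $[-1,1]$. Then draw signs $x_{ij}\in\{\pm1\}$ with mean $p_{a(i)j}$. All draws are independent.

Device $i$ holds an advertiser identity $v_i$. At publisher $j$ there are two identities $u_{ij}^{+1}$ and $u_{ij}^{-1}$. Device $i$ holds the one indexed by $x_{ij}$, and the other is alone on its own device.

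Let $W$ be an $R\times R$ Hadamard matrix. For each row $s$ and publisher $j$, ask the count in which every $v_i$ converts and the ad is shown to the identities $u_{ij}^{W_{s,a(i)}}$. These are $Rd\le T$ counts, and their descriptions do not depend on $x$. Let $\bar x_{aj}$ be the mean of $x_{ij}$ over block $a$. The count indexed by $(s,j)$ equals
$$\frac\sigma2\Big(R+\sum_aW_{sa}\bar x_{aj}\Big).$$

*Reconstruction.* Invert this linear system on the answers and clip to $[-1,1]$, obtaining estimates $\hat x_{aj}$. Since $W^\top W=RI$, accurate answers give $\sum_a(\hat x_{aj}-\bar x_{aj})^2\le(2\alpha/\sigma)^2$ for each $j$. Accounting for the failure event,
$$\frac1{Rd}\sum_{a,j}\mathbb E|\hat x_{aj}-\bar x_{aj}|\le\frac{2\alpha}{\sigma\sqrt R}+\frac2{24}\le\frac16.$$

*Correlation.* Fix $a$ and $j$, and let $\phi(p)=\mathbb E[\hat x_{aj}\mid p_{aj}=p]$. Differentiating the product law of the signs gives
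$$(1-p^2)\phi'(p)=\mathbb E\Big[\hat x_{aj}\sum_{i:\,a(i)=a}(x_{ij}-p)\ \Big|\ p_{aj}=p\Big].$$
Integrate by parts and use $\mathbb E[p_{aj}\bar x_{aj}]=1/3$ to get
$$\mathbb E\Big[\hat x_{aj}\sum_{i:\,a(i)=a}(x_{ij}-p_{aj})\Big]=2\,\mathbb E[p_{aj}\hat x_{aj}]\ge\frac23-2\,\mathbb E|\hat x_{aj}-\bar x_{aj}|.\tag{5}$$
Define $\Phi_i=\sum_j\hat x_{a(i)j}(x_{ij}-p_{a(i)j})$. Summing (5) gives $\sum_i\mathbb E\Phi_i\ge Rd/3$.

*Privacy.* Let $\Phi_i'$ be the same statistic computed from the answers of $\mathcal M^{-i}$. In that run all $2d+1$ identities indexed by $i$ are singletons. Given the biases $p$, its answers are therefore independent of $(x_{ij})_j$. Hence $\mathbb E\Phi_i'=0$ and $\mathbb E(\Phi_i')^2\le d$.

Both statistics lie in $[-2d,2d]$. Their laws are $(\varepsilon,\delta)$-indistinguishable for each fixed $(p,x)$, and hence also on average. Integrating the tail probabilities of their positive and negative parts gives
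$$\mathbb E\Phi_i\le\mathbb E\Phi_i'+(e^\varepsilon-1)\,\mathbb E|\Phi_i'|+4d\delta\le6\varepsilon\sqrt d.$$
Thus $\sum_i\mathbb E\Phi_i\le6R\sigma\varepsilon\sqrt d\le0.3\,Rd$, a contradiction. ∎

## 6 Conclusion

When only cross-site links are secret, the cost of protecting a device forever is governed by its number of first-party identities. The number of reports matters only logarithmically. The underlying query-release theorem is independent of advertising and applies to any finite universe.

These results concern a new aggregation mechanism and do not strengthen the guarantees of ARA or PAA as specified. They are also asymptotic, and we have not tried to make the constants practical. For general measurements the mechanism enumerates up to $(N+1)^k$ sets, and Ullman's hardness result for counting queries [25] suggests that polynomial time is out of reach in that generality. It remains open which attribution rules beyond two-site measurements admit an efficient mechanism with the same error.
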